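# One extra variable is enough: exact diffeomorphism-based dimension reduction on augmented input space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diffeomorphism-based feature learning represents a function of $d$ variables through the first $m$ components of a change of coordinates. Verdière, Prieur and Zahm enlarge this class by appending $k$ noise variables to the input, and leave open how $k$ should be chosen. We study this question for exact representation, that is, for the vanishing of their Poincaré losses. For every smooth function, with arbitrary singularities and any number of outputs, one noise variable achieves whatever any number of them achieves, provided that $d\ge 5m+5$. This variable cannot be removed: it may lower the latent dimension from $d$ to $1$. With no condition on $d$, we show that $m+3$ variables always suffice and that $\lfloor (m-1)/5\rfloor$ can be necessary. The main tool is an engulfing theorem for the diffeomorphisms which preserve a given smooth map.

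**Keywords:** nonlinear feature learning, augmented space, latent dimension, cancellation problem, engulfing.

## 1 Introduction

A function $u$ of many variables is much easier to approximate when it factors as $f\circ g$, with a feature map $g$ having few components. Gradient-based methods search for such a factorization by aligning the Jacobians of $g$ and $u$, with linear features (Constantine et al., 2014) or nonlinear ones (Zhang et al., 2019; Bigoni et al., 2022; Nouy and Pasco, 2025). Alignment implies factorization when the level sets of $g$ are connected. Verdière et al. (2025) guarantee this by taking for $g$ the first $m$ components of a diffeomorphism. To relax that constraint, they let the diffeomorphism act on the input together with $k$ independent noise variables. Their experiments use $k=2$, $4$ or $8$, and the choice of $k$ is among their open problems.

The noise carries no information on $u$, and their trained surrogates hardly depend on it. This suggests a basic question. *Can variables on which $u$ does not depend lower the number of features needed to represent $u$ exactly, and if so, how many such variables are useful?* The additive feature $g(x,\xi)=h(x)+\xi$, which motivates augmentation in their paper, does not decide the matter, since it represents only constant functions exactly.

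In this paper we show that such variables can help, and that only the first one does when $m$ is small compared with $d$. If $\mathcal R_m^k$ denotes the set of smooth functions represented exactly with $m$ features and $k$ noise variables, then

$$\mathcal R_m^0\subsetneq\mathcal R_m^1=\mathcal R_m^2=\cdots\qquad\text{for } d\ge5m+5 .$$

Some condition on $d$ is needed: over all input dimensions, the largest useful value of $k$ grows linearly with $m$.

The question is a smooth relative of the stable equivalence problem for polynomials (Makar-Limanov et al., 2004), for which a stable coordinate that is not a coordinate was recently announced (OpenAI, 2026). For manifolds, stabilization by Euclidean factors is classical (Mazur, 1961b; Stallings, 1962). The closest earlier results cover the special case where the given feature map does not depend on the noise. It is then a submersion with contractible fibers. If $d-m\ge4$, one more variable makes these fibers Euclidean (Stallings, 1962), and a submersion with Euclidean fibers is a bundle (Meigniez, 2002). In general, however, the features do depend on the noise, the level sets of $u$ are arbitrarily singular, and there is no fibration to which these results apply. Our lower bound shows that the conclusion itself can then fail. Work on zero padding and on minimal network width (Dupont et al., 2019; Chu and Weinkove, 2026) concerns a different problem, in which a map is approximated for a single value of the added variables.

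Section 2 states the problem and the results. Section 3 establishes the upper bounds on $k$, and Section 4 the lower bounds. The longer proofs are in the appendices.

## 2 Problem statement and main results

Throughout, functions and diffeomorphisms called smooth are $\mathcal C^\infty$, and all diffeomorphisms are smooth. Let $u:\mathbb R^d\to\mathbb R^q$ be smooth. Domains diffeomorphic to $\mathbb R^d$, such as open boxes, are covered by a change of variables. Let $\bar u(x,\xi)=u(x)$ for $\xi\in\mathbb R^k$, and

$$\mathcal G_m^k=\{(\varphi_1,\dots,\varphi_m):\ \varphi\text{ is a diffeomorphism of }\mathbb R^{d+k}\}.$$

If $(\mathbf X,\mathbf\Xi)$ has a positive density, the input space loss of Verdière et al. (2025) is

$$\mathcal J_{k,m}(g)=\mathbb E\big[\|\nabla\bar u(\mathbf X,\mathbf\Xi)\,\Pi_{\ker\nabla g(\mathbf X,\mathbf\Xi)}\|_F^2\big],$$

where $\Pi$ denotes orthogonal projection. This loss, like their feature space loss, vanishes if and only if

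$$u(x)=f\circ g(x,\xi)\qquad\text{for all }(x,\xi), \tag{1}$$

with the smooth profile $f=\bar u\circ\varphi^{-1}(\cdot,0)$; see their Proposition 10.

**Definition 1** *The function $u$ is $(m,k)$-reducible if (1) holds for some $g\in\mathcal G_m^k$ and some $f$. We denote by $m_k(u)$ the smallest such $m$, and we let $m_\infty(u)=\min_k m_k(u)$.*

Appending unused variables shows that $d\ge m_0(u)\ge m_1(u)\ge\cdots$. The main result tells when this sequence stops decreasing.

**Theorem 2** *Let $1\le m<d$, and assume that $u$ is $(m,\ell)$-reducible for some $\ell$. Then $u$ is $(m,k)$-reducible, with the same profile, in each of the following cases:*

*(i) $k\ge1$ and $d+k\ge5m+6$;*

*(ii) $k\ge m+3$.*

**Theorem 3** *(a) For every $d\ge5$, there is a smooth $u:\mathbb R^d\to\mathbb R$ without critical points such that $m_0(u)=d$ and $m_1(u)=1$.*

*(b) For every $k\ge1$ and $m\ge5k+1$, there is a smooth $u:\mathbb R^{m+k+1}\to\mathbb R$ such that $m_\infty(u)=m_k(u)=m<m_{k-1}(u)$.*

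For $1\le m<d$, let $k^*(d,m)$ be the least $k$ such that every $u$ on $\mathbb R^d$ with $m_\infty(u)\le m$ is $(m,k)$-reducible. The two theorems give

$$k^*(d,m)=1\quad\text{if }d\ge5m+5,\qquad\qquad \Big\lfloor\frac{m-1}5\Big\rfloor\le\max_d k^*(d,m)\le m+3 .$$

They also show that, for strongly reducible functions, the method without augmentation is either optimal or removes no dimension at all.

**Corollary 4** *If $d\ge5m_\infty(u)+6$, then $m_0(u)=m_\infty(u)$ or $m_0(u)=d$. Both cases occur.*

Indeed, let $u$ be nonconstant with $m_0(u)<d$. In suitable coordinates, $u$ is a function $u'$ of $d-1$ variables. Then $m_0(u)=m_1(u')=m_\infty(u')=m_\infty(u)$ by Theorem 2(i). A linear function and Theorem 3(a) give the two cases.

**Remark 5** *Augmentation does not remove local obstructions. The rank of the Hessian of a scalar function at a critical point is unchanged by diffeomorphisms and by unused variables, so it is at most $m_\infty(u)$. For instance, the benchmark $\sin(\|x\|^2)$ on $(-1,1)^d$ has $m_k=d$ for all $k$.*

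To prove Theorem 2, we first find an open tube in $\mathbb R^{d+k}$ on which $u$ already has the required form. We then stretch this tube over the whole space by diffeomorphisms which preserve $u$. This is the engulfing strategy of Stallings (1962). The difficulty is that a diffeomorphism preserving $u$ cannot be expected to respect any triangulation. We therefore use flows of vector fields and dimension estimates in place of piecewise linear general position.

## 3 Upper bounds on the augmented dimension using engulfing

Fix $k$ as in Theorem 2, let $n=d+k$ and $r=n-m$, and write $u$ also for $\bar u:\mathbb R^n\to\mathbb R^q$. In both cases $r\ge m+3$. We may assume $\ell\ge1$. Treating the $k$ new variables as unused, we obtain from the hypothesis a diffeomorphism

$$\Phi=(g,\zeta):\mathbb R^n\times\mathbb R^\ell\to\mathbb R^m\times\mathbb R^{r+\ell},\qquad u(x)=f(g(x,\xi)). \tag{2}$$

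Since $k\ge1$, we arrange that the last component of $\zeta$ is $x_n$ and that no other component of $\Phi$ depends on $x_n$. Let $G(z,w)$ be the $x$-component of $\Phi^{-1}(z,w)$. This is a submersion with $u(G(z,w))=f(z)$. We set

$$\Theta(x;\xi,w)=G\big(g(x,\xi),\,\zeta(x,\xi)+w\big),$$

so that $\Theta(x;\xi,0)=x$.

### 3.1 A tube on which the function is reduced

Let $\mathcal V$ be the space of smooth vector fields $v$ on $\mathbb R^n$ with $\nabla u\,v=0$. In the following deformations each point follows its own field in $\mathcal V$, so that different points may collide.

**Definition 6 (Slide)** *A slide of a closed set $B\subset\mathbb R^n$ is a family $H_s(y)$, for $s\in[0,1]$ and $y\in B$, which solves*

$$\partial_sH_s(y)=V(s,y,H_s(y)),\qquad H_0(y)=y,$$

*where $V$ is smooth on $[0,1]\times\mathbb R^n\times\mathbb R^n$ and $V(s,y,\cdot)\in\mathcal V$. It is idle at $y$ if $V(\cdot,y,\cdot)=0$. It ends in $\Omega$ if $H_1(B)\subset\Omega$.*

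The next proposition is proved in Appendix A.

**Proposition 7** *(a) At each point, the values of the fields of $\mathcal V$ span a space of dimension at least $r$.*

*(b) If $H$ is a slide of $\mathbb R^n$ and $\xi(y),w(y)$ are smooth, then $y\mapsto\Theta(H_1(y);\xi(y),w(y))$ is the end map of a slide, which is idle wherever $H$ is idle and $w=0$.*

*(c) There is a diffeomorphism $e$ from $\mathbb R^m\times\mathbb R^r$ onto an open set $U\subset\mathbb R^n$ with $u(e(z,t))=f(z)$. Moreover, for every compact $C\subset U$, some slide of $\mathbb R^n$ is idle near $C$ and ends in $U$.*

### 3.2 Engulfing sets of small dimension

Fix a closed ball $D\subset\mathbb R^m$ centered at $0$, and let $N=e(D\times\{0\})$. Let $\mathcal H$ be the group of diffeomorphisms $h$ of $\mathbb R^n$ which satisfy $u\circ h=u$ and have compact support disjoint from $N$.

**Definition 8** *A closed set $B$ is engulfable by an open set $\Omega$ if $h(B)\subset\Omega$ for some $h\in\mathcal H$.*

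We write $\dim$ for the packing dimension, with the convention that a set of negative dimension is empty. On small enough sets, slides can be replaced by diffeomorphisms, as we prove in Appendix B.

**Proposition 9** *(a) Every compact set of dimension at most $r-3$ is engulfable by $U$.*

*(b) Let $S$ be closed and disjoint from $N$, with $2\dim S<r-1$. If a slide of $S$ is idle outside a bounded set and ends in an open set $\Omega$, then $S$ is engulfable by $\Omega$.*

### 3.3 The role of the extra variable

For sets of full dimension, the obstacle to engulfing can be confined to a set whose dimension depends only on $m$. The proof is in Appendix C.

**Proposition 10** *There is a closed set $S$, disjoint from $N$ and with $\dim S\le2m+2$, such that every compact set disjoint from $S$ is engulfable by $U$.*

It remains to move this obstacle away. Equation (2) shows that there is no homological obstruction to doing so. The extra variable $x_n$ removes the remaining obstruction, which lies in a fundamental group. The proof is in Appendix D.

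**Proposition 11** *Let $S$ be closed with $\dim S\le r-2$, and let $K$ be compact. Then some slide of $S$ is idle outside a bounded set and ends in $\mathbb R^n\setminus K$.*

### 3.4 Proof of Theorem 2

We first show that every compact set $K$ is engulfable by $U$.

In case (i) we have $r\ge4m+6$, so the set $S$ of Proposition 10 satisfies $2\dim S<r-1$. Propositions 11 and 9(b) give $h\in\mathcal H$ with $h(S)\cap K=\emptyset$. Thus $h^{-1}(K)$ misses $S$. It is therefore engulfable by $U$, and so is $K$.

In case (ii), we may assume that $K$ is a closed ball centered at $0$. Write $x=(x^1,x^2)\in\mathbb R^d\times\mathbb R^k$ and let

$$A=(K\cap\{x^2=0\})\cup\{(x^1,\lambda x^2):x\in N,\ 0\le\lambda\le1\}.$$

Then $\dim A\le\max(d,m+1)=d\le r-3$. By Proposition 9(a), the closed $2\eta$-neighborhood $A_{2\eta}$ of $A$ is engulfable by $U$ for some $\eta>0$. Both $K$ and $A_{2\eta}$ are stable under shrinking $x^2$. Take a compactly supported smooth $\psi\ge0$, equal to $0$ on $A_\eta$ and to $1$ on $K\setminus A_{2\eta}$. The flow of $-\psi(x)(0,x^2)$ lies in $\mathcal H$ and carries $K$ into $A_{2\eta}$ in finite time. Hence $K$ is engulfable by $U$.

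We next strengthen this conclusion as follows.

$(\ast)$ *For every product $C=D\times D'$ of centered closed balls and every compact $K$, some diffeomorphism preserving $u$ fixes $e(C)$ pointwise and maps $K$ into $U$.*

Enlarge $K$ so that it contains $e(2C)$. The ball $D$ in Section 3.2 was arbitrary, so there is $h\in\mathcal H$ with $h(K)\subset U$, and $h$ is the identity on a neighborhood $O$ of $N$. Contracting the variable $t$ gives a diffeomorphism $\kappa$ which preserves $u$, is supported in $e(2C)$, and maps $e(C)$ into $O$. Since $\kappa(K)=K$ and $\kappa(U)=U$, the map $\kappa^{-1}\circ h\circ\kappa$ satisfies $(\ast)$.

Finally, let $K_i$ be the centered closed ball of radius $i$ in $\mathbb R^n$. We construct embeddings $e_i=h_i\circ e$, with $u\circ h_i=u$, and products of balls $C_i$. Start with $h_1=\mathrm{id}$ and any $C_1$. Given $h_i$ and $C_i$, apply $(\ast)$ to $C_i$ and $h_i^{-1}(K_i)$ to obtain $h$, and set $h_{i+1}=h_i\circ h^{-1}$. Then $e_{i+1}=e_i$ on $C_i$, and the range of $e_{i+1}$ contains $K_i$. Choose $C_{i+1}\supset2C_i\cup e_{i+1}^{-1}(K_i)$.

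The sequence $(e_i)$ is eventually constant on each compact set. Its limit $e_\infty$ is an injective local diffeomorphism whose range contains every $K_i$, and $u(e_\infty(z,t))=f(z)$. The diffeomorphism $\varphi=e_\infty^{-1}$ gives (1). ∎

## 4 Lower bounds on the augmented dimension

### 4.1 One variable can be necessary

Theorem 3(a) follows from two classical results.

- In each dimension at least $4$, there is a compact contractible smooth manifold whose boundary is not simply connected (Mazur, 1961a; Kervaire, 1969). Its interior is not simply connected at infinity.
- A product of two contractible open smooth manifolds of positive dimensions is simply connected at infinity if its dimension is at least $3$. It is diffeomorphic to Euclidean space if its dimension is at least $5$ (Stallings, 1962).

Let $F$ be such an interior, of dimension $d-1$. Identify $\mathbb R^d$ with $\mathbb R\times F$, and let $u$ be the first projection. Since $F\times\mathbb R\cong\mathbb R^d$, we have $m_1(u)=1$.

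Suppose that $m_0(u)<d$. In some coordinates, $u=f(z_1,\dots,z_{d-1})$ with $f$ a submersion. Then $F\cong f^{-1}(0)\times\mathbb R$ is a product of contractible open manifolds, so it is simply connected at infinity. This contradiction proves Theorem 3(a). ∎

### 4.2 Many variables can be necessary

As in the algebraic example of Hochster (1972), we use a vector bundle which becomes trivial only after stabilization. The following lemma is standard topology, and we include a proof in Appendix E.

**Lemma 12** *For $k\ge1$, there are a compact polyhedron $B$ of dimension $2k$ and a continuous map $A:B\to\mathbb R^{k\times(2k+1)}$, everywhere of rank $k$, such that the bundle $\ker A\oplus\mathbb R^{k-1}$ is not trivial.*

Since $m-k\ge4k+1$, we can embed $B$ in $\mathbb R^{m-k}$ as a nowhere dense set. After a small perturbation, which does not change the bundle up to isomorphism, $A$ extends smoothly to $\mathbb R^{m-k}$. It has rank $k$ on an open set $O\supset B$. Choose a bounded countable set $\Lambda\subset O\setminus B$ whose set of accumulation points is exactly $B$.

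Take smooth nonnegative functions $\psi,\chi,\theta$ on $\mathbb R^{m-k}$ as follows. The zero set of $\psi$ is $B\cup\Lambda$. The function $\chi$ equals $1$ on $B\cup\Lambda$ and has compact support in $O$. The zero set of $\theta$ is $\operatorname{supp}\chi$. For $(a,v,\xi)\in\mathbb R^{m-k}\times\mathbb R^{2k+1}\times\mathbb R^k$, define

$$u(a,v)=\psi(a)+\chi(a)\|A(a)v\|^2,\qquad g(a,v,\xi)=\big(a,\ A(a)v+\theta(a)\xi\big).$$

Thus the noise enters the features only where the profile ignores it. Since $\chi\theta=0$, equation (1) holds with $f(a,b)=\psi(a)+\chi(a)\|b\|^2$.

The matrix $(A(a),\theta(a)I_k)$ has rank $k$ for all $a$. Its kernel bundle over $\mathbb R^{m-k}$ is trivial, so the matrix can be completed smoothly to an invertible one. Hence $g\in\mathcal G_m^k$ and $m_k(u)\le m$.

Conversely, suppose that $u$ is $(m',j)$-reducible. The discarded coordinates give $d+j-m'$ pointwise independent vector fields on $\mathbb R^{d+j}$ whose flows preserve $\bar u$, where $d=m+k+1$. For $a\in\Lambda$, the zero set of $\bar u$ coincides near $(a,0,0)$ with $\{a\}\times\ker A(a)\times\mathbb R^j$. At this point the fields therefore lie in $\{0\}\times\ker A(a)\times\mathbb R^j$. By continuity the same holds for $a\in B$.

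The bundle $\ker A\oplus\mathbb R^j$ over $B$, of rank $k+1+j$, thus has $d+j-m'$ independent sections. This forces $m'\ge m$. If $m'=m$, the bundle is trivial, so $j\ge k$ by Lemma 12. This proves Theorem 3(b). ∎

## 5 Conclusion

For exact representation with $m$ features, the optimal number of noise variables is one as soon as $d\ge5m+5$. In the worst case over $d$, it is of order $m$. We do not know the sharp constants in the threshold or in this growth rate.

The results concern $\mathcal C^\infty$ functions and zero loss, and they give no bound on the Lipschitz constants of the diffeomorphism or on the size of a network realizing it. Several noise variables may therefore still help in practice. When $d\ge5m+5$, such a benefit must come from approximation, conditioning or training, because the class of exactly representable smooth functions no longer grows.

## References

D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Information and Inference*, 11(4):1597–1639, 2022.

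B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

P. G. Constantine, E. Dow, and Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM J. Sci. Comput.*, 36(4):A1500–A1524, 2014.

E. Dupont, A. Doucet, and Y. W. Teh. Augmented neural ODEs. *Advances in Neural Information Processing Systems*, 32, 2019.

K. Falconer. *Fractal Geometry*. Wiley, third edition, 2014.

H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.*, 72:458–520, 1960.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

M. Hochster. Nonuniqueness of coefficient rings in a polynomial ring. *Proc. Amer. Math. Soc.*, 34:81–82, 1972.

M. Kervaire. Smooth homology spheres and their fundamental groups. *Trans. Amer. Math. Soc.*, 144:67–72, 1969.

L. Makar-Limanov, P. van Rossum, V. Shpilrain, and J.-T. Yu. The stable equivalence and cancellation problems. *Comment. Math. Helv.*, 79:341–349, 2004.

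B. Mazur. A note on some contractible 4-manifolds. *Ann. of Math.*, 73:221–228, 1961a.

B. Mazur. Stable equivalence of differentiable manifolds. *Bull. Amer. Math. Soc.*, 67:377–384, 1961b.

G. Meigniez. Submersions, fibrations and bundles. *Trans. Amer. Math. Soc.*, 354:3771–3787, 2002.

A. Nouy and A. Pasco. Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807, 2025.

OpenAI. A stable coordinate that is not a coordinate in four variables. Preprint, github.com/openai/math, 2026.

F. Quinn. Ends of maps, I. *Ann. of Math.*, 110:275–331, 1979.

J. Stallings. The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.*, 58:481–488, 1962.

V. V. Uspenskij. A selection theorem for C-spaces. *Topology Appl.*, 85:351–374, 1998.

R. Verdière, C. Prieur, and O. Zahm. Diffeomorphism-based feature learning using Poincaré inequalities on augmented input space. *J. Mach. Learn. Res.*, 26, 2025.

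G. Zhang, J. Zhang, and J. Hinkle. Learning nonlinear level sets for dimensionality reduction in function approximation. *Advances in Neural Information Processing Systems*, 32, 2019.

## Appendix A. Proof of Proposition 7

Pull back the fields $\partial/\partial w_j$ by $\Phi$, and let $Z_j(x,\xi)$ be their $x$-components. The pulled-back fields annihilate $f\circ g$, so $Z_j(\cdot,\xi)\in\mathcal V$ for every fixed $\xi$. There are $r+\ell$ independent fields, and dropping the $\xi$-components lowers the rank by at most $\ell$. This gives (a).

For (b), let

$$(x_s(y),\xi_s(y))=\Phi^{-1}\big(\Phi(H_1(y),\xi(y))+(0,s\,w(y))\big).$$

Then $\partial_sx_s=\sum_jw_j(y)Z_j(x_s,\xi_s(y))$, which has the form required in Definition 6. We concatenate $H$ with this motion, using time changes that are constant near the junction.

For (c), let $\sigma(z)=Lz+c+(0,\dots,0,\|z\|^2)\in\mathbb R^{r+\ell}$, with $L$ linear, and let $\beta(z)=G(z,\sigma(z))$. The last components of $\beta$ and $\sigma$ agree, so $\beta$ is proper. For $z\ne z'$ and $a\in\mathbb R^m\setminus\{0\}$, the maps

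$$(z,z',L,c)\mapsto(z,\sigma(z),z',\sigma(z')),\qquad(z,a,L,c)\mapsto(z,\sigma(z),a,\nabla\sigma(z)a)$$

are submersions. Since $G$ is a submersion, so are $\beta(z)-\beta(z')$ and $\nabla\beta(z)a$ as functions of the same variables. As $2m<n$, parametric transversality shows that, for almost every $(L,c)$, neither of them vanishes. Then $\beta$ is a proper embedding.

The derivative $\partial_wG(z,\sigma(z))$ maps onto the normal space of $\beta$, and the normal bundle over $\mathbb R^m$ is trivial. Hence there is a smooth matrix $M(z)\in\mathbb R^{(r+\ell)\times r}$ such that $G(z,\sigma(z)+M(z)t)$ has an invertible Jacobian along $t=0$. As in the tubular neighborhood theorem, this map is an embedding on $\{\|t\|<\varepsilon(z)\}$ for some smooth $\varepsilon>0$. We set

$$\eta(z,t)=\sigma(z)+\frac{\varepsilon(z)M(z)t}{\sqrt{1+\|t\|^2}},\qquad e(z,t)=G(z,\eta(z,t)).$$

For $x=e(z,t)$, define $t(x)=t$, and define $\xi(x)$ by $\Phi^{-1}(z,\eta(z,t))=(x,\xi(x))$. Replace these two functions by smooth functions on $\mathbb R^n$ which agree with them near $C$. Let

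$$z(x)=g(x,\xi(x)),\qquad w(x)=\eta(z(x),t(x))-\zeta(x,\xi(x)).$$

Then $w=0$ near $C$, and $\Theta(x;\xi(x),w(x))=e(z(x),t(x))\in U$ for all $x$. Part (b), applied to the trivial slide, completes the proof.

## Appendix B. Proof of Proposition 9

**Dimension.** Recall that $\dim E\le a$ if and only if, for each $a'>a$, the set $E$ is a countable union of sets which can be covered by $O(\delta^{-a'})$ pieces of diameter at most $\delta$. Packing dimension is stable under countable unions, subadditive under products, and not increased by locally Lipschitz maps (Falconer, 2014). If $\gamma$ is a locally Lipschitz map from $E$ to a $j$-dimensional manifold, then

$$\dim\gamma^{-1}(v)\le\dim E-j\qquad\text{for almost every }v. \tag{3}$$

To see this, restrict to one of countably many subsets which have such coverings and on which $\gamma$ is Lipschitz. The number $n_\delta(v)$ of pieces meeting $\gamma^{-1}(v)$ is bounded by a function of integral $O(\delta^{j-a'})$. For $a''>a'$, the sum of $\delta^{a''-j}n_\delta(v)$ over dyadic $\delta$ is therefore finite almost everywhere. This gives (3), including emptiness when $a''<j$.

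**Charts.** An *adapted chart* is an open embedding of $\mathbb R^m\times\mathbb R^r$ into $\mathbb R^n\setminus N$ in whose coordinates $(z,t)$ the function $u$ does not depend on $t$. We call the $t$-directions vertical.

Let $x\notin N$ and $v\in\mathcal V$ with $v(x)\neq0$. By Proposition 7(a), there are fields $v^1=v,v^2,\dots,v^r\in\mathcal V$ which are independent at $x$. Denote their local flows by $\phi^j$, and let the linear map $L$ parametrize a complement of their span at $x$. The map

$$(z,t)\mapsto\phi^1_{t_1}\circ\dots\circ\phi^r_{t_r}(x+Lz)$$

is an embedding on a small cube. Reparametrizing each coordinate away from $0$ gives an arbitrarily small adapted chart in which $v$ is a constant vertical vector near $x$.

Every field of $\mathcal V$ is a sum of two fields of $\mathcal V$ which do not vanish at $x$. Hence, on a compact subset of $\mathbb R^n\setminus N$, it is a finite sum of constant vertical vectors of adapted charts, multiplied by nonnegative cutoffs.

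**Common setting.** We prove both parts with the following data: a closed set $B$, a compact set $Y\subset B\setminus N$, bounds $\dim B\le a$ and $\dim Y\le p<r-1$, and a slide of $B$ which is idle on $B\setminus Y$ and ends in $\Omega$.

For (b), take $B=S$ and $p=a=\dim S$, and let $Y$ be the intersection of $S$ with a large closed ball.

For (a), take $\Omega=U$ and $a=r-3$. We prove the following statement by induction on $p=-1,0,\dots,r-3$.

$(\mathrm I_p)$ *A compact set $B$ with $\dim B\le r-3$ is engulfable if it contains an engulfable compact set $A$ with $\dim(B\setminus A)\le p$.*

The case $p=-1$ is trivial, and the case $p=r-3$ with $A=\emptyset$ is (a). For the inductive step, we apply an element of $\mathcal H$ so that $A\subset U$. Proposition 7(c) gives a slide into $U$ which is idle on an open set $O\supset A\cup N$, and we take $Y=B\setminus O$.

**Step 1: avoiding $N$.** The compact set $\Gamma=\{H_s(y):s\in[0,1],\,y\in Y\}$ has dimension at most $p+1<r$. It therefore misses $e(D\times\{t_0\})$ for some arbitrarily small $t_0$. Multiply the field $-t_0\cdot\partial_t$ on $U$ by a fixed compactly supported cutoff, equal to $1$ near $N$ and to $0$ on $Y$. Let $h_0$ be its time-one flow.

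For small $t_0$, the paths $h_0(H_s(y))$ with $y\in Y$ start at $y$, avoid $N$ and end in $\Omega$. They are trajectories of the fields $(h_0)_*V(s,y,\cdot)\in\mathcal V$, which still vanish for $y\in B\setminus Y$. We may thus assume $\Gamma\cap N=\emptyset$.

**Step 2: splitting into straight moves.** Fix a compact neighborhood $\Gamma^+$ of $\Gamma$ which misses $N$. With a fine partition of unity on $[0,1]\times Y$, approximate $V$ uniformly on $[0,1]\times Y\times\Gamma^+$ by a finite sum $\sum_j\chi_j(s,y)V(s_j,y_j,x)$. Here $(s_j,y_j)\in\operatorname{supp}\chi_j$, and we take $y_j\in B\setminus Y$ whenever possible. Every term then vanishes for $y\in B\setminus Y$.

Decompose each $V(s_j,y_j,\cdot)$ on $\Gamma^+$ into vertical vectors as above. Apply the Euler scheme, treating the terms one after another, each in its own chart. By Grönwall's lemma and the convergence of this scheme, we obtain maps $F_0=\mathrm{id},F_1,\dots,F_\nu$ on $B$ with $F_\nu(B)\subset\Omega$ and

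$$F_i(y)=F_{i-1}(y)+c_i(y,F_{i-1}(y))\,v_i. \tag{4}$$

The sum in (4) is taken in an adapted chart, outside which nothing moves, and $v_i\ne0$ is vertical. The smooth function $c_i(y,x)\ge0$ vanishes for $y\in B\setminus Y$, and for $x$ outside a compact subset $C_i$ of the chart. Each $F_i(B)$ is closed and has dimension at most $a$. The inclusion $F_\nu(B)\subset\Omega$ survives small changes of the vertical vectors $v_i$.

**Step 3: general position.** Let $\Sigma_0=\emptyset$. Let $\Sigma_i$ be the union of $\Sigma_{i-1}$ and the set of pairs $(y,y')\in Y\times B$ whose images under $F_{i-1}$ lie in the $i$-th chart and differ by a nonzero multiple of $v_i$.

Apply (3) to the map which sends a pair to the direction, in $\mathbb{RP}^{r-1}$, of the vertical part of this difference, where that part is nonzero. Perturbing $v_1,v_2,\dots$ in this order, we achieve

$$\dim\Sigma_i\le p+a-(r-1)\qquad\text{for all }i. \tag{5}$$

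By induction on $i$, the set $\Sigma_i$ contains every pair $(y,y')\in Y\times B$ with $y\ne y'$ and $F_i(y)=F_i(y')$. Indeed, by (4) the images of such a pair under $F_{i-1}$ either coincide or differ by a nonzero multiple of $v_i$.

**Step 4: undoing one move.** Assume that $A=F_i(B)$ is engulfable by $\Omega$. We show that $F_{i-1}(B)$ is too. Descending from $i=\nu$ then finishes the proof.

Let $Y_i=\{y\in Y:F_{i-1}(y)\in C_i\}$, a compact set. For $y\in Y_i$, let $I_y$ be the segment from $F_{i-1}(y)$ to $F_i(y)$ in the chart, and let $L_y$ be the line of direction $v_i$ containing it. Take a closed cube $Q$ of the chart containing all the $I_y$, and set

$$A'=A\cup\bigcup_{y\in Y_i}\operatorname{conv}(A\cap L_y\cap Q).$$

The added set is compact. If the convex hull associated with $y$ is not a single point, then $F_i(y')\in L_y$ for some $y'\ne y$. In that case $F_{i-1}(y')\in L_y$ as well, so $(y,y')\in\Sigma_i$. Therefore

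$$\dim(A'\setminus A)\le\dim\Sigma_i+1 .$$

In part (b), (5) gives $\Sigma_i=\emptyset$, so $A'=A$. In part (a), it gives $\dim(A'\setminus A)\le p-1$, and $(\mathrm I_{p-1})$ applies. In both cases there is $h\in\mathcal H$ with $A'\subset\Omega':=h^{-1}(\Omega)$.

Take a smooth $\psi\ge0$, compactly supported in the chart, which vanishes on $A'$ and is positive on $Q\setminus A'$. The flow $\phi_s$ of $\psi v_i$ lies in $\mathcal H$ and fixes $A'$. For $y\in Y_i$, the set $A'\cap I_y$ is a subsegment containing the endpoint $F_i(y)$. The point $\phi_s(F_{i-1}(y))$ therefore moves monotonically along $I_y$ and tends to the first point of this subsegment. It follows that the sets

$$\{y\in Y_i:\ [\phi_s(F_{i-1}(y)),F_i(y)]\subset\Omega'\}$$

are open in $Y_i$, increase with $s$, and cover $Y_i$. By compactness, one of them equals $Y_i$. For $y\in B\setminus Y_i$, the point $F_{i-1}(y)=F_i(y)\in A'$ is fixed. Hence $h\circ\phi_s$ maps $F_{i-1}(B)$ into $\Omega$ for large $s$.

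## Appendix C. Proof of Proposition 10

Call a locally Lipschitz map $P$, defined on an open subset of $\mathbb R^n$, a *collapse* if it is a uniform limit of elements of $\mathcal H$ on each compact subset of its domain. If $B$ is such a compact set and $P(B)$ is engulfable by $U$, then so is $B$. We use collapses onto the faces of a grid, in the manner of Federer and Fleming (1960). Let $b=r-m-3\ge0$.

**Step 1: a collapse in one chart.** In an adapted chart, let $Q^-\subset Q\subset Q^+$ be the centered closed cubes of half-sides $\frac12$, $1$ and $2$. For $0<\varepsilon<\frac14$ and $c\in[0,\varepsilon]^r$, put $\tau=(t-c)/\varepsilon$ and $L=\lceil1/\varepsilon\rceil+1$. Define

$$X=-\sum_j\sin(2\pi\tau_j)\,\partial_{\tau_j},\qquad\rho=\prod_{|I|=b+1}\ \sum_{j\in I}\cos^2(\pi\tau_j),\qquad\psi=\tfrac12\,\psi_0(z)\prod_j\psi_1(\tau_j),$$

where $I$ ranges over subsets of $\{1,\dots,r\}$. The cutoffs are smooth with values in $[0,1]$. The function $\psi_0$ equals $1$ on $[-1,1]^m$ and is supported in $(-2,2)^m$. The function $\psi_1$ is even, nonincreasing on $\mathbb R_+$, equal to $1$ on $[0,L+\frac12]$, and supported in $(-L-1,L+1)$.

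On $(L+\frac12,L+1)$ the field $X$ points outward, so $X\psi\le0$. Moreover $X\cos^2(\pi\tau_j)=\pi\sin^2(2\pi\tau_j)\geq 0$. If $0<\rho<1$, some factor of $\rho$ contains a term lying in $(0,1)$, and hence $X\rho>0$.

Let $S_0=\{\rho=0\}\cap\operatorname{supp}\psi$. This compact subset of $Q^+$ consists of points where at least $b+1$ of the $\tau_j$ belong to $\mathbb Z+\frac12$. For $x\notin S_0$, let $R(x)$ be the first point of the forward $X$-orbit of $x$ at which $\rho\ge\psi$. Outside the chart, let $R(x)=x$.

An orbit starting in $\{0<\rho<\psi\}$ reaches $\{\rho=\psi\}$ in finite time, and transversally. The hitting time is therefore locally Lipschitz off $S_0$. Take a smooth function $\gamma$ which vanishes on $(-\infty,0]$ and is positive elsewhere. The flow of $\gamma(\psi-\rho)X$ lies in $\mathcal H$. By Dini's theorem, applied to the elapsed time along the $X$-orbits, it converges to $R$ locally uniformly off $S_0$. Thus $R$ is a collapse.

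On $R(Q\setminus S_0)$ we have $z\in[-1,1]^m$, $\tau\in[-L,L]^r$ and $\rho\ge\frac12$. For a small enough $\delta>0$, at most $b$ of the $\tau_j$ are then within $\delta$ of $\mathbb Z+\frac12$. Choose a smooth nondecreasing $\lambda:\mathbb R\to\mathbb R$ which fixes the integers and is the identity outside $[-L-1,L+1]$. We also require that it round to the nearest integer every point of $[-L,L]$ at distance at least $\delta$ from $\mathbb Z+\frac12$. For $j=1,\dots,r$ in turn, apply

$$\tau_j\mapsto\tau_j+\psi_0(z)\Big(\prod_{i\ne j}\psi_1(\tau_i)\Big)(\lambda(\tau_j)-\tau_j).$$

Each of these maps is a collapse, because multiplying its displacement by a constant in $(0,1)$ gives an element of $\mathcal H$.

Composing $R$ with these maps gives a collapse $P$ on $\mathbb R^n\setminus S_0$. It is the identity outside $Q^+$ and moves points by $O(\varepsilon)$, uniformly in $c$. On $P(Q\setminus S_0)$, at least $r-b$ of the $\tau_j$ are integers. Hence

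$$\dim P(Q\setminus S_0)\le m+b=r-3. \tag{6}$$

**Step 2: composing the collapses.** Take open sets $N\subset O'\Subset O\Subset U$. Choose adapted charts, indexed by $i\ge1$, such that the family $(Q_i^+)$ is locally finite in $\mathbb R^n$ and the $Q_i^-$ cover $\mathbb R^n\setminus O'$. Let $P_i$ and $S_i$ be given by Step 1.

We choose $\varepsilon_i$ so that $P_i$ moves points by less than $2^{-i}\delta_i$. Here $\delta_i$ is the least of $1$, $\operatorname{dist}(O',\mathbb R^n\setminus O)$, and the distances $\operatorname{dist}(Q_j^-,\mathbb R^n\setminus Q_j)$ over the finitely many $j$ with $Q_j\cap Q_i^+\ne\emptyset$. On its open domain, $\bar P_i=P_i\circ\dots\circ P_1$ then moves points by less than $1$, maps $O'$ into $O$, and maps each $Q_j^-$ into $Q_j$. We set $\bar P_0=\mathrm{id}$.

The set $S_i$ lies in finitely many fibers of projections onto $b+1$ vertical coordinates. By (3), we can choose the shifts $c_i$ successively so that

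$$\dim\bar P_{i-1}^{-1}(S_i)\le n-b-1=2m+2.$$

Let $S$ be the union of these preimages. Only finitely many $P_i$ affect a given bounded set, so the complement of $S$ is open. The set $S$ misses $N$ because every $Q_i^+$ does.

Let $B$ be compact and disjoint from $S$. For large $i$, the compact set $B'=\bar P_i(B)$ satisfies $\dim(B'\setminus O)\le r-3$, by (6).

**Step 3: the part near $N$.** In the coordinates of $U$, let $P_\infty$ act radially in $t$, replacing $\|t\|$ by

$$\|t\|+\chi(z)\big(\mu(\|t\|)-\|t\|\big).$$

Here $0\le\chi\le1$ is a compactly supported cutoff equal to $1$ on a large ball. The function $\mu$ is smooth and nondecreasing, vanishes on a long interval $[0,T]$, and is the identity beyond $T+1$. It is a uniform limit of increasing diffeomorphisms of $\mathbb R_+$ which are the identity near $0$ and beyond $T+1$. Extended by the identity, $P_\infty$ is therefore a collapse.

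It maps $O$ into $e(\mathbb R^m\times\{0\})$, which has dimension $m\le r-3$. Thus $\dim P_\infty(B')\le r-3$. This set is engulfable by $U$ according to Proposition 9(a), and hence so is $B$.

## Appendix D. Proof of Proposition 11

Write $y=(y',y_n)$. Deleting the variable $x_n$ from (2) leaves a diffeomorphism

$$\Phi'=(g',\zeta'):\mathbb R^{n-1}\times\mathbb R^\ell\to\mathbb R^m\times\mathbb R^{r+\ell-1},$$

with an associated map $\Theta'$. We have $\Theta(y;\xi,(w,\tau))=(\Theta'(y';\xi,w),\,y_n+\tau)$.

Let $J=r-2$ and $\nu=J(2^J-1)$. Choose a compact interval $I$ and a compact set $K_\nu\subset\mathbb R^{n-1}$ with $K\subset K_\nu\times I$. Then choose compact sets $K_{\nu-1}\subset\dots\subset K_0$ such that, for each $i<\nu$, there are centered closed balls $B_1,B_2,B_3$ with

$$K_{i+1}\times\{0\}\ \subset\ \Phi'^{-1}(B_1\times B_2)\ \subset\ K_i\times B_3. \tag{7}$$

Let $T_0=\{0\}$ and $T_{i+1}=T_i\times\mathbb R^\ell\times\mathbb R^{r+\ell-1}$, and embed $T_i$ in $T_{i+1}$ by appending zeros. For fixed $y$, define $\theta_i:T_i\to\mathbb R^{n-1}$ by

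$$\theta_0=y',\qquad\theta_{i+1}(\omega,\xi,w)=\Theta'(\theta_i(\omega);\xi,w).$$

Set

$$Z_i=\theta_i^{-1}(K_i),\qquad E_i(y)=(T_i\times\mathbb R)\setminus\big(Z_i\times(I-y_n)\big).$$

The sets $E_i(y)$ are nonempty and increase with $i$. A point of $E_\nu(y)$ describes a sequence of moves taking $y$ out of $K$. We must choose such a point smoothly in $y\in S$.

**Step 1: homology.** Write $(T|Z)$ for the pair $(T,T\setminus Z)$. We claim that the map on integral singular homology

$$H_j(T_i|Z_i)\to H_j(T_{i+1}|Z_{i+1})\quad\text{is zero for }j\le J. \tag{8}$$

Let $\Psi(\omega,\xi,w)=\Phi'(\theta_i(\omega),\xi)+(0,w)$. Then $\Phi'^{-1}\circ\Psi=(\theta_{i+1},\hat\xi)$ for some map $\hat\xi:T_{i+1}\to\mathbb R^\ell$. Let $Z=\Psi^{-1}(B_1\times B_2)$. By (7), there are maps of pairs

$$(T_i\times\mathbb R^\ell\,|\,Z_i\times B_3)\longrightarrow(T_{i+1}|Z)\longrightarrow(T_{i+1}\times\mathbb R^\ell\,|\,Z_{i+1}\times\{0\}),$$

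given by $(\omega,\xi)\mapsto(\omega,\xi,0)$ and $\omega'\mapsto(\omega',\hat\xi(\omega'))$. Their composite is $(\omega,\xi)\mapsto((\omega,\xi,0),\xi)$. The maps of pairs $((\omega,s\xi,0),\xi)$, for $0\le s\le1$, join it to the product of the inclusion with the identity. By the Künneth formula, the composite therefore induces the map (8) in degree $j+\ell$.

The change of variable $w\mapsto w+\zeta'(\theta_i(\omega),\xi)$ turns $Z$ into the product of a closed set with $B_2$. By the Künneth formula again, $(T_{i+1}|Z)$ has no homology in degrees below $r+\ell-1$. Since $j+\ell<r+\ell-1$, this proves (8).

We have natural isomorphisms $\tilde H_j(E_i(y))\cong H_j(T_i|Z_i)$. Hence each inclusion $E_i(y)\subset E_{i+1}(y)$ is zero on reduced homology in degrees at most $J$.

**Step 2: homotopy.** By (8) for $j=0,1$, the set $T_{i+1}\setminus Z_{i+1}$ is nonempty, and one of its components $O$ contains $T_i\setminus Z_i$. Let $I^\pm$ be the two components of $\mathbb R\setminus(I-y_n)$. The open sets

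$$(T_{i+1}\times I^\pm)\cup(O\times\mathbb R)$$

are contractible, and their intersection $O\times\mathbb R$ is connected. By van Kampen's theorem their union is simply connected. It lies between $E_i(y)$ and $E_{i+1}(y)$. This is where the extra variable is used.

We now argue as in the eventual Hurewicz theorem (see Quinn, 1979). We claim that, for $1\le j\le J$, any $2^j-1$ consecutive inclusions factor through a $j$-connected space. The case $j=1$ was just proved. For $j\ge2$, the induction hypothesis gives a factorization

$$E\to W\to E'\subset E''\to W'\to E''',$$

where $W$ and $W'$ are $(j-1)$-connected and $E'\subset E''$ is a single inclusion. The map $W\to W'$ is zero on $H_j$ by Step 1. It is then zero on $\pi_j$, by the Hurewicz theorem for $W'$. It therefore extends to the $j$-connected space obtained from $W$ by attaching cells to kill $\pi_j(W)$. This proves the claim.

Put $\hat E_i(y)=E_{i(2^J-1)}(y)$ for $0\le i\le J$. These sets have three properties:

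- Every map from a sphere of dimension less than $J$ to $\hat E_{i-1}(y)$ extends to a map from the ball to $\hat E_i(y)$.
- A compact subset of $\hat E_i(y)$ lies in $\hat E_i(\tilde y)$ for all $\tilde y$ near $y$.
- We have $0\in\hat E_0(y)$ for all $y$ in the complement $C_\infty$ of a large open ball.

**Step 3: selection.** We use a nerve argument of the kind found in Uspenskij (1998). For $0\le i\le J$, we build a finite list of pairs $(\sigma,C_\sigma)$. Here $C_\sigma\subset\mathbb R^n$ is closed, and $\sigma$ is a singular $i$-simplex lying in $\hat E_i(y)$ for every $y\in C_\sigma$. Each list contains the *zero pair* $(0,C_\infty)$, and all other sets $C_\sigma$ are compact.

For $i=0$, choose the list so that the interiors of the $C_\sigma$ cover $\mathbb R^n$. For $i\ge1$, consider each of the finitely many ways of assembling pairs of list $i-1$, not all zero, into a map on the boundary of an $i$-simplex. The intersection $C$ of their sets is compact. For $y\in C$, this boundary map has an extension in $\hat E_i(y)$, and the extension remains valid near $y$. Add to list $i$ finitely many such extensions, with compact sets $C_\sigma$ whose interiors cover $C$.

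Each of these finitely many covers has a Lebesgue number. Triangulate $\mathbb R^n$, with ordered vertices, so finely that every closed star has diameter below all these numbers. By induction on dimension, assign to each simplex $\Delta$ of dimension at most $J$ a pair which extends those of its faces and satisfies $\operatorname{star}(\Delta)\subset C_\sigma$. This is possible because the star of $\Delta$ lies in the star of each of its faces. We use the zero pair for vertices whose star lies in $C_\infty$, and for simplices all of whose facets carry the zero pair. We obtain a continuous map $\omega_0$ on the $J$-skeleton, vanishing outside a bounded set, with

$$\omega_0(\Delta)\subset E_\nu(y)\qquad\text{for all }y\in\operatorname{star}(\Delta).$$

Since $\dim S\le J$, successive radial projections give a continuous map $\varrho$ from $S$ to the $J$-skeleton which keeps each point in every closed simplex containing it. Indeed, at each stage the image is closed and has dimension at most $J$, so it misses an interior point of each simplex of larger dimension. Then $\omega_0(\varrho(y))\in E_\nu(y)$ for all $y\in S$.

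The condition $\omega\in E_\nu(y)$ is open in $(y,\omega)$. By Tietze extension and smoothing, there is a compactly supported smooth map $\omega:\mathbb R^n\to T_\nu\times\mathbb R$ with $\omega(y)\in E_\nu(y)$ for all $y\in S$. Applying Proposition 7(b) $\nu$ times, with the parameters $\omega(y)$, gives the required slide.

## Appendix E. Proof of Lemma 12

Let $V$ be the Stiefel manifold of $k\times(2k+1)$ matrices with orthonormal rows, which is $k$-connected. Let $B$ be the $2k$-skeleton of a triangulation of $V$, and let $A:B\to V$ be the inclusion. With coefficients in $\mathbb Z/2$, we have $H^k(B)=0$, and $H^{2k}(V)\to H^{2k}(B)$ is injective.

Let $\iota$ generate $H^{2k}(S^{2k})$. Its pullback by the first-row map $SO(2k+1)\to S^{2k}$ is nonzero and is the square of a class of degree $k$ (Hatcher, 2002, Section 3.D). The first-row map factors through $V$. Hence the first row $A_1:B\to S^{2k}$ of $A$ satisfies $A_1^*\iota\ne0$.

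The other rows of $A$ identify $\ker A\oplus\mathbb R^{k-1}$ with the bundle $A_1^\perp$. If this bundle were trivial, an oriented orthonormal frame would lift $A_1$ to $SO(2k+1)$. Then $A_1^*\iota$ would be the square of a class in $H^k(B)=0$, a contradiction.
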